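# Exponential Lower Bounds for Warm-Started Primal-Dual Newton Methods under Every Choice of Centering Parameters and Step-Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exponential iteration lower bounds are known for interior-point methods that stay in a neighborhood of the central path. In this paper, we prove a lower bound for the primal-dual Newton method that needs no neighborhood and allows arbitrary centering parameters and arbitrary positive step-lengths, common to the primal and the dual. Take any linear program with a strictly feasible pair, lower one cost coefficient, and restart the method from that pair. The number of iterations needed to halve the dual residual is then at least the straight line complexity of the affected variable, over a range of objective values determined by the starting gap and the size of the change. With one added constraint and centering parameters at most one, the same bound holds for halving the duality gap in the feasible method. For explicit problems in $n$ variables, the bound is at least $2^{n/2-2}$. Their data have exponentially many bits, and their starting points are either feasible and badly centered, or exactly centered and infeasible.

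## 1 Introduction

The problem studied here is the linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ \ x\ge 0, \tag{1.1}$$

with $A\in\mathbf R^{m\times n}$ of rank $m<n$ and $n\ge3$. Let the rows of $B$ be a basis of the null space of $A$, and let $y$ be the vector of dual slacks. A pair $(x,y)\ge0$ is optimal exactly when

$$F(x,y)=\begin{pmatrix}Ax-b\\ By-Bc\\ XYe\end{pmatrix}=0. \tag{1.2}$$

Here $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$ and $e=(1,\dots,1)^T$. The first two blocks of $F$ are the primal and the dual residual. A positive pair at which both vanish is *strictly feasible*, and its duality gap is $x^Ty$.

We study the generic algorithm of Zhang and Tapia [14], with wider parameter ranges and with infeasible starting points allowed, as in [6, 9].

**Algorithm 1 (Generic Primal-Dual Algorithm)**

Start from $(x^0,y^0)>0$. For $k=0,1,2,\dots$:

1. Select $\sigma^k\in\mathbf R$ and put $\mu^k=\sigma^k(x^k)^Ty^k/n$.
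2. Compute $(\Delta x^k,\Delta y^k)$ from
$$F'(x^k,y^k)\begin{pmatrix}\Delta x^k\\ \Delta y^k\end{pmatrix}=-F(x^k,y^k)+\mu^k\begin{pmatrix}0\\0\\e\end{pmatrix}.$$
3. Select $\alpha^k>0$ such that $(x^{k+1},y^{k+1})=(x^k,y^k)+\alpha^k(\Delta x^k,\Delta y^k)$ is positive.

Consider a step from $(x,y)$ to $(x',y')$ with parameters $\sigma$, $\mu$ and $\alpha$. It multiplies both residuals by $1-\alpha$, and the last block of the Newton system gives

$$x_i'y_i+x_iy_i'=(2-\alpha)x_iy_i+\alpha\mu\qquad\text{for every } i. \tag{1.3}$$

If $(x,y)$ is strictly feasible, then also

$$x'^Ty'=(1-\alpha(1-\sigma))\,x^Ty. \tag{1.4}$$

Much is known about what a good choice of $\sigma^k$ and $\alpha^k$ achieves in the limit. Without assuming nondegeneracy, Zhang and Tapia [14] obtained every Q-order below two, Ye, Güler, Tapia and Zhang [12] obtained two-step quadratic convergence, and Gonzaga [5] obtained one-step quadratic convergence. Zhang and Tapia stressed that the two parameters are the designer's to choose. They also pointed out that the time at which fast convergence sets in depends on the problem. This raises the question of how soon the *best possible* choice of parameters can make the algorithm fast.

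The known lower bounds do not answer this question. Megiddo and Shub [10] showed that affine scaling trajectories started near the boundary can pass near all vertices of a Klee-Minty cube. That result concerns one particular direction field. Todd and Ye [11] proved a bound of order $n^{1/3}$ for a broad class of long-step rules. Allamigeon, Benchimol, Gaubert and Joswig [1] proved an exponential bound for methods that stay in a wide neighborhood of the central path, and related bounds hold for other barriers [3, 15]. Allamigeon, Dadush, Loho, Natura and Végh [2] identified the underlying quantity, the *straight line complexity*, and matched it up to a polynomial factor with a layered least squares method. The arguments in [1, 2, 3, 15] count the segments of a polygonal curve inside a neighborhood. They do not apply to Algorithm 1, which may step arbitrarily close to the boundary.

In this paper, we show that the straight line complexity bounds the number of iterations of Algorithm 1 from below, with no neighborhood assumption, when the algorithm is restarted after one cost coefficient has been lowered. The parameters may be chosen with full knowledge of the problem and its solution. We then construct problems in $n$ variables on which at least $2^{n/2-2}$ iterations are needed

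- to halve the duality gap from a certain strictly feasible pair, for all choices with $\sigma^k\le1$;
- to halve the dual residual from the infeasible pair $x^0=y^0=e$, for all choices whatsoever.

Hence no parameter rule gives Algorithm 1 an iteration bound that is polynomial in $n$ and valid from every strictly feasible start. To our knowledge, these are the first superpolynomial lower bounds that cover all rules. The obstacle lies in the method, since strongly polynomial algorithms of a different kind have recently been announced for linear programming (see [8]).

The proof rests on the fact that the same number $\alpha\mu$ appears in every equation (1.3). We show that, where the straight line complexity is large, the iterates can move quickly away from the old solution only if $\alpha\mu$ is large. Every pair $(x_i,y_i)$ must then absorb this amount, however small its product is, and one pair that cannot do so blocks the step.

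The rest of the paper has four sections. Section 2 fixes notation and recalls known facts. Section 3 proves the general lower bound, Theorem 3.2. Section 4 constructs problems for which the bound is exponential and nearly attained. Section 5 discusses its scope.

## 2 Preliminaries

From now on we assume that (1.1) has a strictly feasible pair. Let $v^*$ be its optimal value and put $g(x)=c^Tx-v^*$. Fix an index $j$, let $e_j$ be the $j$th unit vector, and define

$$f(t)=\max\{x_j:\ Ax=b,\ x\ge0,\ g(x)\le t\},\qquad t\ge0. \tag{2.1}$$

This is the $j$th coordinate of the *max central path* of [2]. Dual strict feasibility makes the set in (2.1) compact, and primal strict feasibility gives $f(t)>0$ for $t>0$. The function $f$ is concave and nonnegative. Therefore

$$f(t)\ \text{is nondecreasing and}\ f(t)/t\ \text{is nonincreasing on } (0,\infty). \tag{2.2}$$

For $K>1$, call an interval $[s,t]\subset(0,\infty)$ *$K$-straight* if

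$$f(t)\le Kf(s)\qquad\text{or}\qquad \frac{f(s)}s\le K\,\frac{f(t)}t. \tag{2.3}$$

On such an interval $f$ is, within a factor $K$, either constant or proportional to its argument. This is a one-coordinate form of the notion of polarization in [2]. By (2.2), a subinterval of a $K$-straight interval is $K$-straight. We write $S_K(s,t)$ for the least number of $K$-straight intervals that cover $[s,t]$.

The *straight line complexity* of $x_j$ on $[s,t]$, with factor $K$, is the least number of pieces of a continuous piecewise linear function $\ell$ such that $f/K\le \ell\le f$ on $[s,t]$. This is Definition 1.3 of [2] with $1-\theta=1/K$.

**Lemma 2.1** *$S_K(s,t)$ is at least the straight line complexity of $x_j$ on $[s,t]$ with factor $K$.*

**Proof:** Trim a smallest cover to a partition of $[s,t]$, and let $\ell$ interpolate $f$ at the endpoints of the parts. Concavity gives $\ell\le f$. Let $u$ lie in a part $[s',t']$. In the first case of (2.3), $\ell(u)\ge f(s')\ge f(u)/K$. In the second case, (2.2) gives
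$$\ell(u)\ge \frac{uf(t')}{t'}\ge \frac{uf(s')}{Ks'}\ge \frac{f(u)}K.\qquad\square$$

The following upper bound goes back to Kojima, Mizuno and Yoshise [7]. We use it only to assess the sharpness of our result, and we include its short proof.

**Theorem 2.1 (Kojima-Mizuno-Yoshise)** *Let $(x^0,y^0)$ be strictly feasible, with $\min_i x_i^0y_i^0\ge\gamma\,(x^0)^Ty^0/n$ for some $\gamma\in(0,1/2]$. Then Algorithm 1, with $\sigma^k=1/2$ and suitable $\alpha^k\in(0,1)$, halves the duality gap within $O(n\log(1/\gamma))$ iterations.*

**Proof:** Scale so that $x^Ty=n$, and suppose $w_i=x_iy_i\ge\gamma$ for all $i$. The vectors with components $\sqrt{y_i/x_i}\,\Delta x_i$ and $\sqrt{x_i/y_i}\,\Delta y_i$ are orthogonal. Their sum has squared norm
$$\sum_i\frac{(1/2-w_i)^2}{w_i}=\sum_i\frac1{4w_i}\le\frac n{4\gamma}.$$
Hence $|\Delta x_i\Delta y_i|\le n/(8\gamma)$. For $0<\alpha\le\gamma/n$, each new product is at least
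$$(1-\alpha)\gamma+\alpha/2-\alpha/8\ \ge\ (1-\alpha/2)\gamma+\alpha/8,$$
and the new average is $1-\alpha/2$. So the step $\alpha=\gamma/n$ is admissible, and afterwards $\gamma$ may be replaced by $\min\{1/2,\gamma(1+1/(8n))\}$. Once $\gamma=1/2$, each step multiplies the gap by $1-1/(4n)$. $\square$

## 3 Lower Bounds Without a Neighborhood

The closest earlier result is the following theorem from [1]. We quote it for comparison only.

**Theorem 3.1 (Allamigeon-Benchimol-Gaubert-Joswig)** *For every $r\ge1$ and $\gamma\in(0,1)$ there are a linear program with $n=O(r)$ variables and numbers $t_0>t_1>0$ with the following property. Suppose a polygonal curve of strictly feasible pairs leads from a gap of at least $t_0$ to a gap of at most $t_1$, and satisfies*
$$\min_i x_iy_i\ge\gamma\,x^Ty/n \tag{3.1}$$
*at all of its points. Then it has at least $2^{r-1}$ segments.*

Theorem 3.1 allows any directions but confines the iterates. Theorem 3.2 below drops (3.1), and uses instead the form of the Newton direction and the position of the starting point.

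We lower the $j$th cost coefficient by $\delta>0$ and obtain

$$\min\ (c-\delta e_j)^Tx\quad\text{s.t.}\quad Ax=b,\ \ x\ge0. \tag{3.2}$$

A strictly feasible pair of (1.1) is in general dual infeasible for (3.2). To obtain a feasible start, one can add a large upper bound on $x_j$ and let its multiplier absorb the change:

$$\min\ (c-\delta e_j)^Tx\quad\text{s.t.}\quad Ax=b,\ \ x_j+x_{n+1}=U,\ \ (x,x_{n+1})\ge0. \tag{3.3}$$

The connection between such large artificial constants and infeasible Newton steps is due to Lustig [9].

**Theorem 3.2** *Assume*

**A1** *$(x^0,y^0)$ is strictly feasible for (1.1) and $(x^0)^Ty^0\le\varepsilon$.*

**A2** *$G>3\varepsilon$ and $\delta f(G)\ge8G$.*

*Put $S=S_{8n}(3\varepsilon,G)$.*

*(i) Apply Algorithm 1 to (3.2), starting from $(x^0,y^0)$, with any $\sigma^k$ and $\alpha^k$. Then for every $k<S$, the dual residual is at least $3/4$ of its initial value in norm.*

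*Assume further*

**A3** *$U\ge f(G)\,(2+\delta f(G)/\varepsilon)$.*

**A4** *$\sigma^k\le1$ for all $k$.*

*(ii) Apply Algorithm 1 to (3.3), starting from the strictly feasible pair obtained by appending $x^0_{n+1}=U-x^0_j$ and $y^0_{n+1}=\delta$ to $(x^0,y^0)$. Then for every $k<S$, the duality gap is at least $2/3$ of its initial value.*

*In both cases, $x_j^k\le f(G)$ for every $k<S$.*

The proof tracks how far an iterate is from being optimal for the *old* problem (1.1). Call $(x,y,\psi)\in\mathbf R^n\times\mathbf R^n\times\mathbf R$ a *state* if $Ax=b$, $(x,y)\ge0$, and $y=c-\psi e_j-A^T\pi$ for some $\pi$. This $\pi$ is unique. With $d=v^*-b^T\pi$ we have

$$y^T\tilde x=g(\tilde x)+d-\psi\tilde x_j\qquad\text{whenever } A\tilde x=b. \tag{3.4}$$

The *level* of the state is
$$E=g(x)+d+2\varepsilon .$$
It is an affine function of the state. We call a state *low* if
$$E\le G\qquad\text{and}\qquad\psi\ge-\varepsilon/f(G).$$
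We write $\psi_+=\max(\psi,0)$.

**Lemma 3.1** *Under Assumption A2, every low state satisfies*
$$g(x)+\varepsilon\le E,\qquad x_j\le f(E),\qquad x^Ty\le E,\qquad y_j+\psi_+\le\frac{3E}{f(E)},\qquad \psi\le\frac\delta4 .$$

**Proof:** Let $x^*$ solve (1.1). By (3.4), $0\le y^Tx^*=d-\psi x_j^*$. Since $0\le x_j^*\le f(G)$, we get $d\ge-\varepsilon$. This proves the first inequality, and the second follows from (2.1). Taking $\tilde x=x$ in (3.4) gives $x^Ty=E-2\varepsilon-\psi x_j\le E$.

Next let $\hat x$ attain the maximum that defines $f(E)$. Since $d\le E$,
$$y_jf(E)\le y^T\hat x\le 2E-\psi f(E).$$
Thus $y_j+\psi\le2E/f(E)$. The negative part of $\psi$ is at most $\varepsilon/f(G)\le E/f(E)$, which gives the fourth inequality. Finally, (2.2) and A2 give $\psi\le2E/f(E)\le2G/f(G)\le\delta/4$. $\square$

**Lemma 3.2** *Let $(x,y,\psi)$ and $(x',y',\psi')$ be low states with levels $E\le E'$. Assume A2, and assume that for some $\Gamma\ge3$*
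$$x'^Ty+x^Ty'\le\Gamma\,(x_j'y_j+x_jy_j'+x^Ty). \tag{3.5}$$
*Then $[E,E']$ is $8\Gamma$-straight.*

**Proof:** Apply (3.4) to $y$ with $\tilde x=x'$, and to $y'$ with $\tilde x=x$. Adding the two identities gives
$$x'^Ty+x^Ty'=E+E'-4\varepsilon-\psi x_j'-\psi'x_j .$$
By Lemma 3.1, $4\varepsilon-E\le3E\le\Gamma E$ and $x^Ty\le E$. Together with (3.5), this yields
$$E'\le2\Gamma E+\Gamma\big[x_j'(y_j+\psi_+)+x_j(y_j'+\psi'_+)\big].$$
Lemma 3.1 bounds the bracket:
$$x_j'(y_j+\psi_+)+x_j(y_j'+\psi'_+)\le3E\,\frac{f(E')}{f(E)}+3E'\,\frac{f(E)}{f(E')}. \tag{3.6}$$
Using $f(E')\ge f(E)$ in the term $2\Gamma E$ and dividing by $E'$, we obtain
$$1\le5\Gamma\,\frac{f(E')/E'}{f(E)/E}+3\Gamma\,\frac{f(E)}{f(E')}.$$
One of the two ratios is therefore at least $1/(8\Gamma)$. This is (2.3). $\square$

**Proof of Theorem 3.2:** We first attach a state to each iterate.

In case (i), define $\psi^0=0$ and $\psi^{k+1}=\psi^k+\alpha^k(\delta-\psi^k)$. The primal residual stays zero, and the dual residual at iteration $k$ is $(\delta-\psi^k)Be_j$. Hence $By^k=B(c-\psi^ke_j)$, and $(x^k,y^k,\psi^k)$ is a state.

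In case (ii), let $x^k$ and $y^k$ denote the first $n$ components of the iterate, and put $\psi^k=\delta-y^k_{n+1}$. Feasibility for (3.3) implies that $(x^k,y^k,\psi^k)$ is a state.

In both cases $\psi^0=0$. By (3.4), the initial level is $(x^0)^Ty^0+2\varepsilon\le3\varepsilon$, so the initial state is low. In particular, $x_j^0\le f(G)$, so $x^0_{n+1}>0$ in case (ii).

We record two estimates for case (ii). By A2, $\delta f(G)>24\varepsilon$, so A3 gives $U\ge26f(G)$. By Lemma 3.1, at every low state
$$x_{n+1}y_{n+1}=(U-x_j)(\delta-\psi)\ge\tfrac{25}{26}\cdot\tfrac34\,\delta U>0.72\,\delta U>7G. \tag{3.7}$$
By (1.4) and A4, the duality gap at every point of every step is at most its initial value, and this value is at most
$$\varepsilon+\delta U<1.01\,\delta U. \tag{3.8}$$

Now suppose that the $k$th state $(x,y,\psi)$ is low, with level $E$. Let $(x',y',\psi')$, with level $E'$, be the state reached along the $k$th direction with some step-length $\alpha\in(0,\alpha^k]$.

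*Claim.* If $g(x')\le G$ and $E'\le G$, then $(x',y',\psi')$ is low. If in addition $E'\ge E$, then $[E,E']$ is $8n$-straight.

We first show that the new state is low, and that $\alpha\le3$ when $E'\ge E$.

In case (i), $\psi'=\psi+\alpha(\delta-\psi)\ge\psi$, so the new state is low. Lemma 3.1 then gives $\psi'<\delta$, and hence $\alpha<1$.

In case (ii), $g(x')\le G$ implies $x'_{n+1}\ge U-f(G)$. Since $x'_{n+1}y'_{n+1}\le\varepsilon+\delta U$, Assumption A3 gives
$$-\psi'=y'_{n+1}-\delta\le\frac{\varepsilon+\delta f(G)}{U-f(G)}\le\frac{\varepsilon}{f(G)} .$$
So the new state is low. Let $E'\ge E$. By (3.6) and (2.2), $x_j'y_j+x_jy_j'\le6E'\le6G$. By Lemma 3.1, $x_jy_j\le G$. Subtract equation (1.3) for the index $n+1$ from equation (1.3) for the index $j$, and use positivity. This gives
$$6G\ \ge\ x_j'y_j+x_jy_j'\ \ge\ (\alpha-2)\,(x_{n+1}y_{n+1}-x_jy_j).$$
The last factor exceeds $6G$ by (3.7). Hence $\alpha\le3$.

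In both cases, sum (1.3) over $i=1,\dots,n$ and use the equation for $i=j$ to eliminate $\alpha\mu$:
$$x'^Ty+x^Ty'=n\,(x_j'y_j+x_jy_j')+(2-\alpha)(x^Ty-nx_jy_j).$$
The centering parameter no longer appears. The last term is at most $2x^Ty$ if $\alpha\le2$, and at most $nx_jy_j\le nx^Ty$ if $2<\alpha\le3$. Thus (3.5) holds with $\Gamma=n$, and Lemma 3.2 proves the claim.

Let $T<S$, and consider the polygonal path through the states $0,1,\dots,T$. The continuous function $\max\{g(x),E\}$ starts below $G$. Suppose it reaches $G$, and stop the path at the first point where it does. By the claim and induction, all vertices of the stopped path are low. At its last vertex $g(x)<E$ by Lemma 3.1, so $E=G$ there.

The level has thus passed from at most $3\varepsilon$ to $G$ in at most $T$ steps. The steps that raise the level sweep out intervals that cover $[3\varepsilon,G]$, and by the claim these intervals are $8n$-straight. This contradicts $T<S$.

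Therefore $\max\{g(x),E\}<G$ along the whole path. By the claim, every state with index $k<S$ is low. Lemma 3.1 gives $x_j^k\le f(G)$ and $\delta-\psi^k\ge3\delta/4$, which proves (i) and the last assertion of the theorem. Statement (ii) follows from (3.7) and (3.8). $\square$

The argument also covers Newton steps aimed at weighted centers. Replace $\mu^ke$ in Algorithm 1 by any vector $v^k\ge0$ such that $v^k_j\ge(\gamma/n)\sum_{i\le n}v_i^k$, where $\gamma\in(0,1]$ is fixed, and let $\alpha^k\le1$. Then
$$x'^Ty+x^Ty'=(2-\alpha)x^Ty+\alpha\sum_{i\le n}v^k_i\le2x^Ty+\frac n\gamma\,(x_j'y_j+x_jy_j').$$
So Theorem 3.2(i) holds with $8n/\gamma$ in place of $8n$. Here a condition like (3.1) is imposed only on the targets, and the iterates remain free.

## 4 An Exponential Family

In this section, we construct a small linear program for which $f(t)$ is close to $\sqrt t$ over a doubly exponential range. The construction is a hyperbolic version of the repeated reflections by which Ben-Tal and Nemirovski [4] approximate the second-order cone. It is also close to the recursion of minima and sums in [1].

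Let $r\ge2$ and put
$$n=2r+1,\qquad\kappa=8n,\qquad R=\kappa^{2^r},\qquad\lambda_i=\kappa^{2^{r-i-1}}\quad(1\le i<r).$$
For real variables $u,h_1,\dots,h_r$, define affine functions by
$$p_1=1,\qquad q_1=u,\qquad p_{i+1}=\lambda_ih_i,\qquad q_{i+1}=\frac{p_i+q_i-h_i}{\lambda_i}.$$
Consider the problem
$$\min\ u\quad\text{s.t.}\quad p_i-h_i\ge0,\quad q_i-h_i\ge0\quad(1\le i\le r),\qquad h_r\ge0. \tag{4.1}$$

Let $x\in\mathbf R^n$ be the vector of the $2r+1$ left-hand sides. It determines $h_1,u,h_2,\dots,h_r$ in turn. Hence (4.1), written in terms of $x$, has the form (1.1) with $m=r$, up to a constant in the objective. We take $j=n$, so that $x_j=h_r$.

The main result of this section rests on two lemmas.

**Lemma 4.1** *Problem (4.1) has optimal value $0$. It has a strictly feasible pair, and this remains true if its objective is replaced by $u-\delta h_r$ for any $\delta$. Moreover,*
$$\sqrt t/\kappa\le f(t)\le\sqrt t\qquad\text{for } 1/R\le t\le R. \tag{4.2}$$

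**Proof:** Consider a feasible point. If $h_i\ge0$ and $i>1$, then $p_i\ge0$, and so $h_{i-1}\ge0$. By backward induction, all $h_i$, $p_i$ and $q_i$ are nonnegative. We also have the identity
$$p_iq_i-p_{i+1}q_{i+1}=(p_i-h_i)(q_i-h_i). \tag{4.3}$$
It follows that $h_r^2\le p_rq_r\le p_1q_1=u$. The point $u=0$, $h=0$ is feasible. So the optimal value is $0$, and $f(t)\le\sqrt t$.

The choice $u=1$, $h_i=\frac12\min(p_i,q_i)$ makes all slacks positive. On the feasible set, $0\le h_i\le\lambda_1\cdots\lambda_{i-1}$. Hence $u-\delta h_r$ has bounded level sets, which implies that the dual is strictly feasible.

For the lower bound in (4.2), take $u=t$ and $h_i=\min(p_i,q_i)$. By (4.3), $p_iq_i=t$ for all $i$. Put $R_i=\kappa^{2^{r-i+1}}$, so that $R_1=R$, and $R_i=\lambda_i^4$ and $R_{i+1}=\lambda_i^2$ for $i<r$. If $q_i/p_i\in[1/R_i,R_i]$, then
$$\frac{q_{i+1}}{p_{i+1}}=\frac1{\lambda_i^2}\,\frac{\max(p_i,q_i)}{\min(p_i,q_i)}\in[1/R_{i+1},R_{i+1}].$$
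By induction, $q_r/p_r\in[\kappa^{-2},\kappa^2]$. Therefore $h_r^2\ge t/\kappa^2$. $\square$

We now set
$$\varepsilon=\frac1{3R},\qquad G=\frac R{\kappa^3},\qquad\delta=\kappa^2\sqrt R,\qquad U=R^3. \tag{4.4}$$

**Lemma 4.2** *The choices (4.4) satisfy Assumptions A2 and A3, and $S_{8n}(3\varepsilon,G)\ge2^{r-1}$.*

**Proof:** Since $R\ge\kappa^4$, we have $3\varepsilon=1/R<G<R$. By (4.2),
$$R/\sqrt\kappa\le\delta f(G)\le\sqrt\kappa\,R. \tag{4.5}$$
As $\kappa\ge40$, the left inequality gives A2. The right inequality gives
$$f(G)\Big(2+\frac{\delta f(G)}\varepsilon\Big)\le\frac{\sqrt R}{\kappa^{3/2}}\cdot4\sqrt\kappa\,R^2\le R^3,$$
which is A3.

Let $[s,t]\subset[1/R,R]$ be $\kappa$-straight. By (4.2), either alternative in (2.3) implies $t\le\kappa^4s$. Since $G/(3\varepsilon)=\kappa^{2^{r+1}-3}$, a cover of $[3\varepsilon,G]$ needs at least $\lceil(2^{r+1}-3)/4\rceil=2^{r-1}$ such intervals. $\square$

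**Theorem 4.1** *Let $r\ge2$.*

*(i) There are a linear program with $2r+2$ variables and rational data, and a strictly feasible pair at which all products $x_iy_i$ but one are equal, with the following property. In every run of Algorithm 1 from this pair with $\sigma^k\le1$, both the duality gap and the error in the primal objective are at least $2/3$ of their initial values for all $k<2^{r-1}$.*

*(ii) There is a linear program with $2r+1$ variables and real data, possessing a strictly feasible pair, with the following property. The dual residual at $x^0=y^0=e$ is nonzero. In every run of Algorithm 1 from this point, it is at least $3/4$ of its initial value in norm for all $k<2^{r-1}$.*

*(iii) For problems with twice as many variables, the statements about the gap and the residual also hold when separate primal and dual step-lengths*
$$\alpha_P^k=\min(1,\tau^k\hat\alpha_P^k),\qquad\alpha_D^k=\min(1,\tau^k\hat\alpha_D^k)$$
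*are used. Here $\hat\alpha_P^k$ and $\hat\alpha_D^k$ are the steps to the primal and the dual boundary, and $\tau^k\in(0,1)$ is arbitrary.*

**Proof:** Let $(x^0,y^0)$ be the point on the central path of (4.1) with $x_i^0y_i^0=\varepsilon/n$ for all $i$. It exists by Lemma 4.1, and it satisfies A1.

(i) Use problem (3.3) with the choices (4.4). The statement about the gap follows from Theorem 3.2(ii) and Lemma 4.2.

Now consider the objective $u-\delta h_r$. At $x^0$ it is at most $\varepsilon\le R$. For $k<2^{r-1}$, its value at $x^k$ is at least $-\delta f(G)\ge-\sqrt\kappa\,R$, by Theorem 3.2 and (4.5). The point constructed in Lemma 4.1 for $t=R$ satisfies $h_r\le\sqrt R\le U$, and its objective value is at most $-(\kappa-1)R$. Hence the ratio of the $k$th error to the initial error is at least
$$\frac{\kappa-1-\sqrt\kappa}{\kappa}>\frac23 .$$

(ii) Use problem (3.2), which has a strictly feasible pair by Lemma 4.1. The initial dual residual $\delta Be_j$ is nonzero, because $x_j$ is not constant on $\{x:Ax=b\}$. Theorem 3.2(i) and Lemma 4.2 give the bound for the start $(x^0,y^0)$.

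Now multiply the constraint matrix on the right by $X^0$, and multiply the cost vector by $(n/\varepsilon)X^0$. The map $(x,y)\mapsto((X^0)^{-1}x,(Y^0)^{-1}y)$ is a bijection between runs of Algorithm 1 on the two problems, and it preserves $\sigma^k$ and $\alpha^k$. It sends the starting point to $(e,e)$.

(iii) Let $(A,b,c)$ now denote the data of the problem in (i) or (ii), and choose $\bar x$ with $A\bar x=b$. Consider
$$\min\ c^Tx+\bar x^Ty\quad\text{s.t.}\quad Ax=b,\quad By=Bc,\quad(x,y)\ge0 .$$
Its dual slack vectors are the vectors $(y,x)$ with $By=Bc$ and $Ax=b$. At a pair of the form $((x,y),(y,x))$, the Newton direction is $((\Delta x,\Delta y),(\Delta y,\Delta x))$, where $(\Delta x,\Delta y)$ is the direction for the original problem with the same $\sigma$. The two ratio tests therefore agree, so $\alpha_P^k=\alpha_D^k$ and the form of the pair is preserved. A run from the doubled starting point thus consists of two copies of a run of Algorithm 1, to which (i) or (ii) applies. $\square$

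The bound in (i) is nearly attained. At the starting point, the smallest product is $\varepsilon/n$ and the gap is at most $2R^4$. Theorem 2.1 therefore applies with $\log(1/\gamma)=O(2^r\log r)$. On this problem, the least number of iterations in which any parameter choice with $\sigma^k\le1$ halves the gap lies between $2^{r-1}$ and $O(2^r\,r\log r)$.

## 5 Concluding Remarks

The choice of parameters determines the asymptotic rate of Algorithm 1. Theorem 4.1 shows that it cannot in general bring on fast convergence early. On the problem in part (i), the best possible rule needs exponentially many iterations to halve the gap. It gains at most a factor $O(n\log n)$ over the elementary rule of Theorem 2.1.

Theorem 3.2 also bears on reoptimization. The function $f$ is the value function traced by the parametric simplex method as $c_j$ is lowered. After a warm start, Algorithm 1 must spend at least one iteration for each linear piece needed to approximate $f$ within a factor $8n$ on the relevant range. To do better, a method has to use something other than these Newton steps. One possibility is to return to a stored earlier iterate, as Yıldırım and Wright [13] do.

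Our results have the following limits. The numbers in Section 4 have exponentially many bits, as do those in [1]. By Theorem 2.1, any exponential bound on halving the gap that covers all parameter choices requires a feasible starting point whose centrality $\gamma$ is doubly exponentially small. We prove nothing about reaching high accuracy from a point that is both feasible and well centered. Nor do we cover second-order correctors, or primal and dual step-lengths chosen independently of each other. For those methods, inequality (3.5) need not hold.
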